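\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Nb}{N_{[\,]}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\title{How Many Brackets Does a Semi-Algebraic Class Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
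\maketitle

\begin{abstract}
An $\eps$-bracket is a pair of functions that differ with probability at most $\eps$ and enclose a hypothesis at every point of the domain. The VC dimension bounds the size of ordinary covers, but it gives no bound on the number of brackets. Braverman, Kol, Moran, and Saxena proved a container lemma that yields $(d/\eps)^{O(d)}$ brackets for halfspaces in $\R^d$. They asked whether their bound can be improved, and which other natural classes obey a bound of this kind.

We answer both questions. Suppose a class has $p$ real parameters, and each label is decided by the signs of $s$ polynomials of degree $\Delta$ in these parameters. We prove that $(6600\,ps\Delta/\eps)^p$ brackets suffice under every distribution, and that $(\sqrt p\,s\Delta/(30\eps))^p$ can be necessary. The worst-case bracketing entropy is therefore $\Theta(p\log(ps\Delta/\eps))$. Earlier methods either treat $p$ as a constant or pay for the dimension of a linearization, which can be exponential in $p$.

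For ReLU networks with $W$ parameters and $L$ layers, we obtain bracketing entropy $O(WL\log(W/\eps))$ with no assumption on the weights, the margin, or the distribution. This is optimal for $L\le W^{0.99}$ and inverse-polynomial $\eps$. We also obtain two-party learning protocols and generalization bounds for Markov data whose cost is nearly linear in the number of parameters. The proof cuts the parameter space by placing the multiples of a random polynomial in isotropic position.
\end{abstract}

\section{Introduction}

A class of VC dimension $V$ has an $\eps$-cover of size $(1/\eps)^{O(V)}$ under every distribution \cite{Hau95}. A cover groups together hypotheses that disagree rarely in pairs, but each pair may disagree in a different place. Many arguments need all the disagreements within a group to lie in one small set. This is what a bracket provides.

\begin{definition}[Brackets]
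Let $\cD$ be a distribution on a measurable space $\cX$. An \emph{$\eps$-bracket} is a pair of measurable functions $h^-\le h^+$ from $\cX$ to $\{0,1\}$ with $\Pr_{x\sim\cD}(h^-(x)\ne h^+(x))\le\eps$. It \emph{contains} $h$ if $h^-(x)\le h(x)\le h^+(x)$ for all $x\in\cX$. For a class $\cH$, let $\Nb(\cH,\eps)$ be the least $M$ such that, for every $\cD$, some $M$ $\eps$-brackets together contain all of $\cH$. The \emph{bracketing entropy} is $\log\Nb(\cH,\eps)$.
\end{definition}

The support of $h^+$ is an \emph{$\eps$-container} for $h$: it includes the support of $h$ and exceeds it by mass at most $\eps$. Brackets and containers are used in at least three areas.
\begin{enumerate}
\item In statistics, brackets turn concentration for one event into uniform convergence \cite{vdVW96}. No symmetrization is involved, so the data need not be independent.
\item In distributed learning, a party who names a container certifies that she has no positive example outside it. This gives the nearly optimal two-party protocol for halfspaces \cite{BKMS19}.
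\item In smoothed online learning, brackets control the error of a discretization against an adaptive adversary \cite{HRS20}.
\end{enumerate}

The VC dimension does not bound $\Nb$. Lines in finite projective planes have VC dimension two and unbounded bracketing numbers; see \cite{AHW87,BKMS19}. Halfspaces behave better. Braverman, Kol, Moran, and Saxena \cite{BKMS19} showed that they have $(d/\eps)^{O(d)}$ containers, and hence that many brackets \cite{HRS20}. They asked for a better bound and for other natural VC classes with the same property \cite[Section~7]{BKMS19}.

The standard source of natural VC classes is the theorem of Goldberg and Jerrum \cite{GJ95}, which bounds the VC dimension almost linearly in the number of real parameters. It applies to low-rank models, neural networks, and classifiers computed by arithmetic programs. This leads to our question:
\begin{center}
\emph{Is the bracketing entropy of these classes also nearly linear in the number of parameters?}
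\end{center}

\subsection{Our Results}

\subsubsection{Brackets for Semi-Algebraic Classes}

\begin{definition}[Semi-Algebraic Class]
Let $p,s,\Delta\ge1$ be integers. A class $\cH=\{h_\theta:\theta\in\R^p\}$ on $\cX$ is a \emph{$(p,s,\Delta)$-class} if
\[
h_\theta(x)=\Psi\bigl(x,\sgn f_{x,1}(\theta),\dots,\sgn f_{x,s}(\theta)\bigr),
\]
where each $f_{x,i}$ is a polynomial of degree at most $\Delta$ in $\theta$ whose coefficients are measurable in $x$, signs lie in $\{-1,0,1\}$, and $\Psi$ is measurable with values in $\{0,1\}$.
\end{definition}

The dependence on $x$ is otherwise arbitrary. Such a class has VC dimension $O(p\log(2s\Delta))$ \cite{GJ95}. Our main result is the corresponding statement for brackets.

\begin{theorem}[Upper Bound]\label{thm:main}
For every $(p,s,\Delta)$-class $\cH$ and every $\eps\in(0,1]$,
\[
\Nb(\cH,\eps)\le\left(\frac{6600\,p\,s\,\Delta}{\eps}\right)^{p}.
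\]
\end{theorem}

The dependence on $s$, $\Delta$, and $\eps$ is optimal, and a polynomial factor in $p$ is needed in the base.

\begin{theorem}[Lower Bound]\label{thm:lower}
For all $p,s,\Delta\ge1$ there is a $(p,s,\Delta)$-class $\cH$ such that, for every $\eps\in(0,1/100]$,
\[
\Nb(\cH,\eps)\ge\left(\frac{\sqrt p\,s\,\Delta}{30\,\eps}\right)^{p}.
\]
\end{theorem}

So for $\eps\le1/100$, the largest bracketing entropy of a $(p,s,\Delta)$-class is $\Theta(p\log(ps\Delta/\eps))$. The table compares this, for $s=1$, with what earlier techniques yield. The middle rows come from results for finite families in fixed dimension, and $C(p,\Delta)$ denotes a constant that those results leave unspecified.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\hline
Method & Bracketing entropy\\
\hline
Linearization \cite{BKMS19,HRS20,DGM22} & $O(D\log(D/\eps))$, with $D=\binom{p+\Delta}{p}$\\
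Vertical decomposition \cite{CEGS91,Kol04} & $O(p\log(1/\eps))+C(p,\Delta)$\\
Polynomial partitioning \cite{Gut15} & $p\log(1/\eps)+C(p,\Delta)$\\
Theorem~\ref{thm:main} & $p\log(1/\eps)+p\log(6600\,p\Delta)$\\
\hline
\end{tabular}
\end{center}

For example, linear classifiers given by $d\times d$ matrices of rank $r$ have $p=2dr$ and $\Delta=2$. Viewing them as halfspaces gives entropy $O(d^2\log(d/\eps))$, while Theorem~\ref{thm:main} gives $O(dr\log(d/\eps))$. Theorem~\ref{thm:main} is proved in Section~\ref{sec:main}, and all other results are proved in Section~\ref{sec:rest}.

\subsubsection{Halfspaces and Neural Networks}

For halfspaces, the two theorems show how far the container lemma can be improved.

\begin{corollary}[Halfspaces]\label{cor:half}
Let $\cH$ be the class of closed halfspaces in $\R^d$, with $d\ge2$, and let $\eps\le1/100$. Then
\[
\left(\frac{\sqrt d}{30\eps}\right)^d\le\Nb(\cH,\eps)\le3\left(\frac{6600\,d}{\eps}\right)^d .
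\]
Under the standard Gaussian distribution, any family that includes an $\eps$-container for each halfspace has at least $(\sqrt{d-1}/(20\eps))^{d-1}$ members.
\end{corollary}

In particular, no bound of the form $(1/\eps)^{O(d)}$ holds for all distributions. Next, we apply our method to a network one layer at a time.

\begin{theorem}[ReLU Networks]\label{thm:relu}
Let $\cH$ be the class of classifiers computed by a feedforward ReLU architecture with $W$ real parameters and $L$ layers. For every $\eps\in(0,1]$,
\[
\Nb(\cH,\eps)\le\left(6600\,W^4/\eps\right)^{WL}.
\]
\end{theorem}

Under the uniform distribution on a shattered set of size $V$, a bracket contains at most $2^{\eps V}$ labelings, so the entropy is at least $(1-\eps)V$. Some architectures have $V=\Omega(WL\log(W/L))$ \cite{BHLM19}. Hence the entropy bound $O(WL\log(W/\eps))$ is optimal up to a constant factor when $L$ lies between a large constant and $W^{0.99}$, and $W^{-O(1)}\le\eps\le1/2$. For constant $L$, optimality follows from Corollary~\ref{cor:half} when $W^{-O(1)}\le\eps\le1/100$.

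\subsubsection{Some Implications for Learning}

In two-party learning, Alice and Bob hold samples from a known domain of size $n$, both labeled by the same $h^\star\in\cH$. They must agree on a classifier, not necessarily in $\cH$, that is consistent with both samples.

\begin{corollary}[Two-Party Learning]\label{cor:comm}
Every $(p,s,\Delta)$-class has a deterministic two-party learning protocol that uses $O(p\log(2ps\Delta)\log n)$ bits. For ReLU networks, $O(WL\log W\log n)$ bits suffice.
\end{corollary}

The generic protocols for VC dimension $V$ use $O(V\log^2n)$ bits \cite{BBFM12,DPSV12,KLMY19}. Halfspaces already require $\Omega(d\log(n/d))$ bits \cite{BKMS19}. So for large domains, the first bound is optimal up to the factor $\log(2ps\Delta)$.

A Markov chain with stationary distribution $\cD$ has \emph{spectral gap} $\gamma$ if its transition operator has norm at most $1-\gamma$ on the mean-zero functions in $L^2(\cD)$.

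\begin{corollary}[Uniform Convergence for Markov Data]\label{cor:markov}
Let $\cH$ be a $(p,s,\Delta)$-class, and let $x_1,x_2,\dots$ be a stationary Markov chain with spectral gap $\gamma$. For $\eps,\delta\in(0,1)$ and
\[
m\ge\frac{4}{\gamma\eps^2}\left(p\ln\frac{13200\,ps\Delta}{\eps}+\ln\frac2\delta\right),
\]
with probability at least $1-\delta$, every $h\in\cH$ satisfies $\bigl|\frac1m\sum_{t=1}^m h(x_t)-\E_{\cD}h\bigr|\le\eps$.
\end{corollary}

The zero-one losses of a $(p,s,\Delta)$-class again form a $(p,s,\Delta)$-class, so this is also a generalization bound. It involves neither the size of the state space nor the mixing time in total variation. No such bound holds for general VC classes (Remark~\ref{rem:paths}).

\subsection{Technical Overview}

A random example defines a random polynomial $f$ on the parameter space. We want to cut $\R^p$ into few cells so that, on each cell, $f$ has constant sign with probability at least $1-\eps$. Each cell then gives a bracket.

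\subsubsection{Challenges in Cutting a High-Dimensional Parameter Space}

\paragraph{Challenge I: Sampling Controls Only Pairs.}
Draw many polynomials and group the parameters by their signs. A fresh polynomial rarely separates two given parameters in one group, yet it may almost always separate some pair. For hyperplanes, one repairs this by triangulating each cell. Curved cells are not convex, and the known ways to decompose them eliminate one variable at a time, squaring the degree at each step.

\paragraph{Challenge II: Polynomial Partitioning Loses a Factor of $p$ in the Entropy.}
Polynomials of degree $k$ have about $(ek/p)^p$ coefficients, which limits how many cells they can balance. The number of cells that one hypersurface meets is bounded through B\'ezout's theorem, at the scale $k^{p-1}$. The mismatch costs a factor $p^{\Theta(p)}$ in the crossing probability. Increasing $k$ to compensate adds a term of order $p^2\log p$ to the entropy.

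\subsubsection{Overview of the Proof of the Upper Bound}

\paragraph{Part 1 (Balancing the Multiples of $f$).}
Let $k\approx p\Delta/\eps$. The multiples of $f$ fill a $1-\eps$ fraction of the dimensions in the space of degree-$k$ polynomials. This compares two dimensions, so B\'ezout's theorem is not involved. We find an inner product for which these subspaces are spread evenly (Lemma~\ref{lem:balance}). Then every fixed unit vector lies almost inside the subspace of multiples of $f$, for most $f$. Evaluation at $\theta$ corresponds to a unit vector $v(\theta)$, which is orthogonal to that subspace when $f(\theta)=0$. So for every $\theta_0$, most $f$ have no zero $\theta$ with $v(\theta)$ close to $v(\theta_0)$.

\paragraph{Part 2 (Covering by Connected Sets).}
A polynomial with no zero on a connected set has constant sign there. We cover $\R^p$ by $O(k)^p$ connected sets, on each of which $v$ varies little (Lemma~\ref{lem:cover}). The range of $v$ has exponential dimension, so it is important that this count does not depend on that dimension.

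\paragraph{Part 3 (Removing Degeneracies).}
Part 1 needs $f$ to have a density. We add noise, let it tend to zero, and extract cells that converge pointwise. This handles atoms and ties without changing the exponent.

\subsection{Takeaways, Discussion, and Open Problems}

For semi-algebraic classes, the entropy bound for brackets is within a logarithmic factor of the standard one for ordinary covers. Three questions remain. First, our bounds determine the entropy up to a constant factor, but their bases differ by a factor of order $\sqrt p$.
\begin{description}
\item[Open Problem 1.] Can $p$ be replaced by $\sqrt p$ in the base of Theorem~\ref{thm:main}?
\end{description}
Second, we do not know the right bound for deep networks when $\eps$ is very small.
\begin{description}
\item[Open Problem 2.] Is the bracketing entropy of ReLU networks $O(WL\log W+W\log(1/\eps))$?
\end{description}
Third, Part 1 relies on the polynomial structure of the tests.
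\begin{description}
\item[Open Problem 3.] Do sigmoid networks have bracketing entropy polynomial in $W$ and $\log(1/\eps)$?
\end{description}
Our results concern existence, and we make no claim about computational efficiency.

\subsection{Related Work}

\paragraph{Brackets and containers.}
Under mild measurability conditions, a VC class has finitely many brackets for each fixed distribution, but with no uniform rate \cite{AN12,vH13}. The closest earlier result is the container lemma of \cite{BKMS19}. Haghtalab, Roughgarden, and Shetty \cite{HRS20} transferred it to polynomial thresholds and Boolean combinations of halfspaces. Dutta, Ghosh, and Moran \cite{DGM22} related brackets and containers to combinatorial Macbeath regions and obtained improved bounds for geometric classes.

\paragraph{Cuttings.}
In fixed dimension, the exponent $p$ of $1/\eps$ is classical for hyperplanes \cite{CF90}. For hypersurfaces it is given by polynomial partitioning \cite{GK15,Gut15}. Our contribution is the dependence on $p$, together with an explicit bound that holds for all distributions.

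\paragraph{Isotropic position.}
Lemma~\ref{lem:balance} is a radial isotropy statement for subspaces. Minimizing a log-determinant is the standard way to prove such statements \cite{Bar98,For02,BCCT08}. Radial isotropy has been applied to point location among hyperplanes \cite{KLM18,HKLM20}, and related scalings have been applied to incidence problems \cite{DGOS18}. The step that we believe is new is to apply it to the multiples of a polynomial in order to construct cuttings. The polynomial basis that we use is due to Chung and Yao \cite{CY77}.

\paragraph{Covering polynomial images.}
Bounding covering numbers through the components of random sections goes back to Vitushkin; see \cite{YC04}, and \cite{ZK23} for recent explicit bounds. Lemma~\ref{lem:cover} combines this idea with the compression argument of Littlestone and Warmuth \cite{LW86}.

\section{Preliminaries}

\paragraph{Notation.}
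Let $V_k$ be the space of real polynomials of degree at most $k$ in $p$ variables, so $\dim V_k=\binom{k+p}{p}$. A distribution on $V_\Delta$ is \emph{regular} if it has bounded support and a bounded density. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\omega_p$ for the volume of the unit ball in $\R^p$. For a matrix $B$, let $\vol(B)=\det(B^\top B)^{1/2}$. For a set, $\vol$ denotes Lebesgue measure.

\paragraph{Results That We Use.}

\begin{fact}[Counting Components \cite{Mil64,PR93}]\label{fact:comp}
Let $k\ge1$.
\begin{enumerate}
\item The common zero set of any family in $V_k$ has at most $k(2k-1)^{p-1}\le(2k)^p/2$ connected components. Like all connected semi-algebraic sets, they are path-connected.
\item Partition $\R^p$ by the signs of $t$ polynomials in $V_k$. For fixed $p$ and $k$, the parts have $O(t^p)$ connected components in total.
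\end{enumerate}
\end{fact}

\begin{fact}[Remez Inequality \cite{BG73}]\label{fact:remez}
Let $K\subset\R^D$ be a convex body, let $E\subseteq K$ have positive measure, and let $q$ be a polynomial of degree at most $r$. Then $\sup_K|q|\le(4D\vol(K)/\vol(E))^r\sup_E|q|$.
\end{fact}

\begin{fact}[Rosenthal's Dichotomy \cite{Ros74}]\label{fact:ros}
Every sequence of subsets of a set has either a subsequence whose indicators converge pointwise, or a subsequence in which any $t$ sets realize all $2^t$ membership patterns, for every $t$.
\end{fact}

\begin{fact}[Urysohn's Inequality \cite{Sch14}]\label{fact:ury}
Let $K\subset\R^p$ be compact and convex, and let $g$ be a standard Gaussian vector. Then $\vol(K)\le\omega_p\bigl(\E\max_{a\in K}\ip ga\,/\,\E\|g\|\bigr)^p$.
\end{fact}

\begin{fact}[Hoeffding's Inequality for Markov Chains \cite{FJS21}]\label{fact:hoef}
For a stationary chain with spectral gap $\gamma$, a measurable $F\colon\cX\to[0,1]$, and $\tau>0$, we have $\Pr\bigl(\frac1m\sum_{t=1}^mF(x_t)-\E F>\tau\bigr)\le e^{-\gamma m\tau^2}$.
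\end{fact}

\section{Brackets for Semi-Algebraic Classes}\label{sec:main}

We derive Theorem~\ref{thm:main} from the following statement about a single random polynomial.

\begin{theorem}[Cutting Theorem]\label{thm:cut}
Let $\mu$ be a Borel probability measure on $V_\Delta$, and let $\eps\in(0,1]$. There is a partition of $\R^p$ into at most $(6600\,p\Delta/\eps)^p$ cells with the following property. For each cell $A$ there is a Borel set $E_A\subseteq V_\Delta$ with $\mu(E_A)\le\eps$ such that $\sgn f$ is constant on $A$ for every $f\notin E_A$.
\end{theorem}

\subsection{Balancing the Multiples of a Random Polynomial}

Fix $k\ge\Delta$, and write $N=\dim V_k$ and $N'=\dim V_{k-\Delta}$. Then
\begin{equation}\label{eq:ratio}
\frac{N'}{N}=\prod_{i=1}^p\left(1-\frac{\Delta}{k+i}\right)\ge1-\frac{p\Delta}{k}.
\end{equation}
For nonzero $f\in V_\Delta$, the subspace $L_f=f\cdot V_{k-\Delta}$ of $V_k$ has dimension $N'$.

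\paragraph{A Convenient Basis.}
For $j\in[k+p]$, let $\ell_j(\theta)=1+j\theta_1+\dots+j^p\theta_p$. By the Vandermonde determinant, any $p$ of these functions have a unique common zero, and no $p+1$ have a common zero. For $J\subseteq[k+p]$, let $\ell_J=\prod_{j\in J}\ell_j$.

There are $N$ sets $J$ of size $k$. At the common zero of $\{\ell_j:j\notin J\}$, the product $\ell_J$ is nonzero, and every other $\ell_{J'}$ with $|J'|=k$ vanishes. Hence these $N$ products form a basis of $V_k$. We use it to identify $V_k$ with Euclidean space $\R^N$.

If $|I|=\Delta$, then exactly $N'$ sets $J$ of size $k$ contain $I$, and each such $\ell_J$ is a multiple of $\ell_I$. Therefore
\begin{equation}\label{eq:coord}
L_{\ell_I}=\operatorname{span}\{\ell_J: J\supseteq I,\ |J|=k\}.
\end{equation}

\paragraph{The Potential.}
Fix any basis of $V_{k-\Delta}$, and let $B_f$ be the $N\times N'$ matrix of multiplication by $f$. Its entries are linear in $f$. For $T\in\mathrm{SL}_N(\R)$ and $f\ne0$, let
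\[
\varphi(T,f)=\ln\vol(TB_f)-\ln\vol(B_f).
\]
This is the logarithm of the factor by which $T$ scales volume on $L_f$. It lies between $N'\ln\sigma_{\min}(T)$ and $N'\ln\sigma_{\max}(T)$, where $\sigma_{\min}$ and $\sigma_{\max}$ are the extreme singular values. So for regular $\mu$, the expectation $\E_{f\sim\mu}\varphi(T,f)$ is finite and continuous in $T$.

\begin{lemma}[The Potential Is Bounded Below]\label{lem:bounded}
If $\mu$ is regular, then $\inf_{T\in\mathrm{SL}_N(\R)}\E_{f\sim\mu}\varphi(T,f)>-\infty$.
\end{lemma}

\begin{proof}
The positive constants $c_1,c_2,c_3$ below may depend on $p,k,\Delta,\mu$, but not on $T$.

Order the basis of $V_k$, and let $d_J$ be the distance from $T\ell_J$ to the span of the earlier vectors $T\ell_{J'}$. Then $\prod_Jd_J=\det T=1$. Omitting some earlier vectors can only increase such a distance. So \eqref{eq:coord} gives $\varphi(T,\ell_I)\ge\sum_{J\supseteq I}\ln d_J$ whenever $|I|=\Delta$, and
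\[
\sum_{|I|=\Delta}\varphi(T,\ell_I)\ge\binom k\Delta\sum_J\ln d_J=0 .
\]
Thus $\vol(TB_{\ell_I})\ge\vol(B_{\ell_I})$ for some $I$.

By the Cauchy--Binet formula, $\vol(TB_f)^2$ is the sum of the squared $N'\times N'$ minors of $TB_f$. Hence one of these minors, $q_T(f)$, satisfies $|q_T(\ell_I)|\ge c_1$. It is a polynomial of degree at most $N'$ in $f$, and $\vol(TB_f)\ge|q_T(f)|$ for all $f$.

Let $K\subset V_\Delta$ be a cube containing the support of $\mu$ and every $\ell_I$ with $|I|=\Delta$. Apply Fact~\ref{fact:remez} to $\{f\in K:|q_T(f)|\le t\}$. Since $\mu$ has a bounded density, we get $\Pr(|q_T(f)|\le t)\le c_2t^{1/N'}$ for all $t>0$. Consequently,
\[
\E\max\{0,-\ln|q_T(f)|\}\le\int_0^\infty c_2e^{-y/N'}\,dy=c_2N'.
\]
Finally, $\vol(B_f)\le c_3$ on $K$. So $\E\varphi(T,f)\ge-c_2N'-\ln c_3$.
\end{proof}

\begin{lemma}[Balancing]\label{lem:balance}
Let $\mu$ be regular and $\lambda>0$. There is $T\in\mathrm{SL}_N(\R)$ such that the orthogonal projections $P_f$ onto $TL_f$ satisfy
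\[
\E_{f\sim\mu}\|P_fw\|^2\ge\frac{N'}{N}-\lambda\qquad\text{for every unit vector }w\in\R^N.
\]
\end{lemma}

\begin{proof}
Let $\Phi(T)=\E\varphi(T,f)+\lambda\ln\|T\|_F$. By Lemma~\ref{lem:bounded}, the sublevel sets of $\Phi$ in $\mathrm{SL}_N(\R)$ are bounded. They are also closed, so $\Phi$ has a minimizer $T$.

Let $H$ be symmetric with trace zero, so that $e^{tH}T\in\mathrm{SL}_N(\R)$. Writing $G=e^{tH}TB_f$, we have
\[
\frac{d}{dt}\varphi(e^{tH}T,f)=\tr\bigl(H\,G(G^\top G)^{-1}G^\top\bigr).
\]
The matrix $G(G^\top G)^{-1}G^\top$ is an orthogonal projection, and it equals $P_f$ at $t=0$. The derivative is thus uniformly bounded, so we may differentiate under the expectation. With $R=TT^\top/\|T\|_F^2$, minimality gives
\[
\tr\bigl(H(\E P_f+\lambda R)\bigr)=0 .
\]
This holds for every symmetric traceless $H$, so $\E P_f+\lambda R$ is a multiple of the identity. Taking traces shows that the multiple is $(N'+\lambda)/N$. The claim follows because $w^\top Rw\le1$.
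\end{proof}

The constants of Lemma~\ref{lem:bounded} serve only to show that a minimizer exists. They do not enter our bounds.

\subsection{Covering by Connected Sets}

\begin{lemma}[Connected Covers]\label{lem:cover}
Let $u\colon\R^p\to\R^N\setminus\{0\}$ have coordinates in $V_k$, and let $v=u/\|u\|$. For $\theta\in\R^p$ and $r>0$, let $U_r(\theta)$ be the connected component containing $\theta$ of the open set $\{z:\|v(z)-v(\theta)\|<r\}$. Then $\R^p$ is covered by at most $(1100k)^p$ sets of the form $U_{1/2}(\theta)$.
\end{lemma}

\begin{proof}
We show that any pairwise disjoint sets $U_{1/6}(\theta_1),\dots,U_{1/6}(\theta_M)$ satisfy $M\le(1100k)^p$. To see that this suffices, take such a family of maximum size. Every $U_{1/6}(\theta)$ meets some $U_{1/6}(\theta_i)$. Their union is connected, and $\|v(z)-v(\theta_i)\|<1/2$ on it by the triangle inequality. Hence $\theta\in U_{1/2}(\theta_i)$.

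\paragraph{A Finite Set of Tests.}
For $g\in\R^N$, let $q_g(z)=\ip g{u(z)}$, which lies in $V_k$. Say that $g$ \emph{separates} $z$ and $z'$ if $q_g(z)q_g(z')<0$. There is a finite set $\Gamma\subset\R^N$ such that:
\begin{itemize}
\item[(a)] no $p+1$ of the polynomials $q_g$, $g\in\Gamma$, have a common zero;
\item[(b)] if $\|v(z)-v(z')\|\ge1/6$, then at least $|\Gamma|/24$ members of $\Gamma$ separate $z$ and $z'$.
\end{itemize}
Indeed, take a large standard Gaussian sample. Since $u$ never vanishes, the tuples $(z,g_1,\dots,g_{p+1})$ with all $q_{g_j}(z)=0$ form a manifold of dimension $(p+1)N-1$. Its projection to $\R^{(p+1)N}$ is null, so (a) holds almost surely. A Gaussian hyperplane separates two unit vectors at distance at least $1/6$ with probability at least $1/(6\pi)>1/24$. These events have finite VC dimension in $\R^N$, so uniform convergence gives (b) with positive probability. The size of $\Gamma$ plays no further role.

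For $I\subseteq\Gamma$, let $Z_I$ be the common zero set of $\{q_g:g\in I\}$, with $Z_\emptyset=\R^p$. Draw $m=200p$ independent uniform elements $g_1,\dots,g_m$ of $\Gamma$, and let $S$ be the set that they form. Fix $\theta$ and write $U=U_{1/6}(\theta)$. We claim that
\begin{equation}\label{eq:trap}
\Pr\bigl(U\text{ contains a component of }Z_I\text{ for some }I\subseteq S\text{ with }|I|\le p\bigr)\ge\tfrac12 .
\end{equation}

\paragraph{A Walk from $\theta$.}
Consider any $I\subseteq\Gamma$ and $z\in Z_I\cap U$ such that the component of $Z_I$ through $z$ is not contained in $U$. Independently of $S$, fix a path $\pi_{I,z}\colon[0,1]\to Z_I$ that starts at $z$, stays in $U$ during $[0,1)$, and ends on $\partial U$. Every $y\in\partial U$ satisfies $\|v(y)-v(\theta)\|=1/6$.

Given $S$, start at $z=\theta$ and repeat the following steps.
\begin{enumerate}
\item Set $I=\{g\in S:q_g(z)=0\}$. If the component of $Z_I$ through $z$ lies in $U$, stop.
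\item Follow $\pi_{I,z}$. If some $q_g$ with $g\in S\setminus I$ vanishes before time $1$, move $z$ to the first such point and return to Step 1.
\item Otherwise, stop and say that the walk \emph{escapes} at $\pi_{I,z}(1)$.
\end{enumerate}
The set $I$ grows strictly in each iteration, and $|I|\le p$ by (a). So the walk stops. Unless it escapes, the event in \eqref{eq:trap} holds.

\paragraph{The Walk Rarely Escapes.}
Suppose that the walk escapes, and let $I$ be its last set. All earlier sets are contained in $I$. Running the walk with $I$ in place of $S$ therefore produces the same sets, paths, and stopping points. So the escape point is a function $e(I)$ of $I$ alone.

No member of $S$ separates $\theta$ and $e(I)$. If $g\in I$, then $q_g(e(I))=0$. If $g\in S\setminus I$, then $q_g$ has no zero along the walk before its endpoint.

Now $I=\{g_j:j\in J\}$ for some $J\subseteq[m]$ with $|J|\le p$. For a fixed $J$, the draws outside $J$ are independent of the point determined by the draws in $J$. By (b) and a union bound, the escape probability is at most
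\[
\sum_{j\le p}\binom mj\left(1-\frac1{24}\right)^{m-p}\le\bigl(200e\cdot e^{-199/24}\bigr)^p<\frac12 .
\]
This proves \eqref{eq:trap}.

\paragraph{Counting.}
By \eqref{eq:trap}, there is a choice of $S$ for which at least $M/2$ of the disjoint sets $U_{1/6}(\theta_i)$ contain a component of some $Z_I$ with $I\subseteq S$ and $|I|\le p$. There are at most $(200e)^p\le544^p$ such sets $I$. By Fact~\ref{fact:comp}, $M/2\le544^p(2k)^p/2$.
\end{proof}

\subsection{Cuttings for Regular Distributions}

\begin{lemma}[Regular Case]\label{lem:regular}
Let $\mu$ be regular, $\eps\in(0,1]$, and $k=\lceil2p\Delta/\eps\rceil$. Then $\R^p$ is covered by at most $(3300\,p\Delta/\eps)^p$ sets $A$ such that:
\begin{enumerate}
\item $A$ is a connected component of $\{Q>0\}$ for some $Q\in V_{2k}$;
\item $\Pr_{f\sim\mu}(f\text{ has a zero in }A)\le\eps$.
\end{enumerate}
\end{lemma}

The event in Item 2 is Borel, since $A$ is a countable union of compact sets.

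\begin{proof}
Take $T$ from Lemma~\ref{lem:balance} with $\lambda=\eps/4$. Let $b(\theta)=(\ell_J(\theta))_{|J|=k}$, so that $\ip a{b(\theta)}=a(\theta)$ for every $a\in V_k$. Taking $a=1$ shows that $b(\theta)\ne0$. Apply Lemma~\ref{lem:cover} to $u=T^{-\top}b$. Since $k\le3p\Delta/\eps$, the cover has the stated size.

Consider a member $A=U_{1/2}(\theta_0)$ of the cover, and let $w=v(\theta_0)$. The condition $\|v(z)-w\|<1/2$ is equivalent to $\ip{v(z)}w>7/8$. Let $Q=\ip uw^2-\frac{49}{64}\|u\|^2$. The set $\{Q>0\}$ is the disjoint union of the open sets $\{\ip vw>7/8\}$ and $\{\ip vw<-7/8\}$. This gives Item 1.

For Item 2, suppose that $f\ne0$ vanishes at $z\in A$. Every $a\in L_f$ then satisfies $\ip{Ta}{u(z)}=a(z)=0$, so $P_fv(z)=0$. Hence
\[
\|P_fw\|=\|P_f(w-v(z))\|<\tfrac12,\qquad\text{and so}\qquad1-\|P_fw\|^2>\tfrac34 .
\]
By Lemma~\ref{lem:balance} and \eqref{eq:ratio}, the nonnegative variable $1-\|P_fw\|^2$ has mean at most $\eps/2+\eps/4$. Markov's inequality completes the proof.
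\end{proof}

\subsection{Completing the Proof of the Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:cut}]
Use monomial coefficients as coordinates on $V_\Delta$. Let $\hat f=f/(1+\|f\|)$, which has the same signs as $f$. Let $\zeta\in V_\Delta$ have independent coefficients that are uniform on $[-1,1]$. For each integer $j\ge1$, the law of $\hat f+\zeta/j$, with $f\sim\mu$ independent of $\zeta$, is regular.

Apply Lemma~\ref{lem:regular} to this law with accuracy $\eps/2$. Repeating sets if necessary, we obtain covers $A_{j,1},\dots,A_{j,M}$, where $M=\lfloor(6600\,p\Delta/\eps)^p\rfloor$. Neither $M$ nor $k$ depends on $j$. Define the Borel sets
\[
E_{j,a}=\Bigl\{f:\ \Pr_\zeta\bigl(\hat f+\zeta/j\text{ has a zero in }A_{j,a}\bigr)\ge\tfrac12\Bigr\}.
\]
By Markov's inequality, $\mu(E_{j,a})\le\eps$.

\paragraph{Passing to a Limit.}
Take any $t$ of the sets $A_{j,a}$, together with their polynomials $Q$ from Lemma~\ref{lem:regular}. On a connected set where these $t$ polynomials have constant signs, membership in each of the $t$ sets is constant. By Fact~\ref{fact:comp}, the sets realize $O(t^p)$ membership patterns, which is fewer than $2^t$ for large $t$.

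Apply Fact~\ref{fact:ros} successively for $a=1,\dots,M$. We obtain one subsequence along which each $A_{j,a}$ converges pointwise to a set $A_a$. These sets cover $\R^p$, because each point lies in $A_{j,a}$ infinitely often for some $a$. Let $E_a=\liminf_jE_{j,a}$ along the same subsequence. Fatou's lemma gives $\mu(E_a)\le\eps$.

\paragraph{Signs on the Limiting Cells.}
Suppose that $\theta,\theta'\in A_a$ and $\sgn f(\theta)\ne\sgn f(\theta')$. We show that $f\in E_a$. We may assume that $f(\theta')\ne0$. For all large $j$ in the subsequence, both points lie in $A_{j,a}$, and $\hat f+\zeta/j$ has the sign of $f(\theta')$ at $\theta'$ for every value of $\zeta$.

If $f(\theta)\ne0$, then for large $j$ the perturbed polynomial always has the opposite sign at $\theta$. If $f(\theta)=0$, its value at $\theta$ is $\zeta(\theta)/j$. This variable is symmetric and almost surely nonzero, so it has the opposite sign with probability $1/2$. Since $A_{j,a}$ is connected, opposite signs force a zero in $A_{j,a}$. Thus $f\in E_{j,a}$ for all large $j$, and $f\in E_a$.

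Assigning each point to the first $A_a$ that contains it gives the required partition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\cD$, and let $\mu$ be the law of $f_{x,i}$ for $x\sim\cD$ and an independent uniform $i\in[s]$. Apply Theorem~\ref{thm:cut} with accuracy $\eps/s$. For each nonempty cell $A$, choose $\theta_A\in A$ and let
\[
X_A=\{x:f_{x,i}\in E_A\text{ for some }i\in[s]\}.
\]
This set is measurable, and $\cD(X_A)\le s\,\mu(E_A)\le\eps$. For $x\notin X_A$ and $\theta\in A$, we have $h_\theta(x)=h_{\theta_A}(x)$. Let $h^-$ and $h^+$ equal $h_{\theta_A}$ outside $X_A$, and equal $0$ and $1$, respectively, on $X_A$. This $\eps$-bracket contains $h_\theta$ for every $\theta\in A$.
\end{proof}

\begin{remark}[Real-Valued Classes]
Suppose that $F_\theta\colon\cX\to[0,1]$, and that the functions $(x,t)\mapsto\one\{t\le F_\theta(x)\}$ form a $(p,s,\Delta)$-class. Apply Theorem~\ref{thm:main} with $t$ uniform on $[0,1]$, and integrate each bracket over $t$. This gives the same bound for brackets of $L^1(\cD)$-width $\eps$ around the functions $F_\theta$.
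\end{remark}

\section{Proofs of Remaining Results}\label{sec:rest}

\subsection{Proof of Theorem~\ref{thm:lower} (Lower Bound)}

Say that a function \emph{splits} a set if it takes both a positive and a negative value on it. We first use a standard mean-width argument to show that a rarely split set has small volume.

\begin{lemma}[Rarely Split Sets Are Small]\label{lem:small}
Let $\eta\le3/100$, and let $g$ be a standard Gaussian vector in $\R^{p+1}$. Let $A$ be a subset of the unit sphere $\mathbb S^p$ such that $\ip g\cdot$ splits each finite subset of $A$ with probability at most $\eta$. Then $A$ has outer surface measure at most $\omega_p(10\eta/\sqrt p)^p$.
\end{lemma}

\begin{proof}
Fix $w_0\in A$. Applying the hypothesis to pairs shows that every $w\in A$ is within angle $\pi\eta$ of $w_0$. Let $a(w)=w/\ip w{w_0}-w_0$, a vector in $w_0^\perp\cong\R^p$ of norm at most $\tan(\pi\eta)\le4\eta$. Let $K$ be the closed convex hull of $a(A)$. Write $g=g_0w_0+g'$ with $g'\perp w_0$, and let $Y=\max_{a\in K}\ip{g'}a\ge0$.

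The sign of $\ip gw$ is that of $g_0+\ip{g'}{a(w)}$. Take increasing finite subsets of $A$ that contain $w_0$ and have dense union. By the symmetry of $g'$, the hypothesis gives $\Pr(Y>|g_0|)\le\eta$. Since $\Pr(|g_0|<y)\ge\frac23\min\{y,1\}$, we get $\E\min\{Y,1\}\le3\eta/2$. So $Y$ has a median of at most $3\eta$.

The variable $Y$ is $4\eta$-Lipschitz in $g'$, so its standard deviation is at most $4\eta$ by the Gaussian Poincar\'e inequality. A mean and a median differ by at most one standard deviation, which gives $\E Y\le7\eta$. As $\E\|g'\|\ge\sqrt{p/2}$, Fact~\ref{fact:ury} yields $\vol(K)\le\omega_p(10\eta/\sqrt p)^p$. Finally, radial projection from $w_0+K$ to the sphere is $1$-Lipschitz, and its image contains $A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m=s\Delta$ and $\cX=(\R^p)^m$, and define
\[
h_\theta(x_1,\dots,x_m)=\one\Bigl\{\prod_{i=1}^m\bigl(1+\ip{x_i}\theta\bigr)\ge0\Bigr\}.
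\]
Grouping the factors into $s$ products shows that this is a $(p,s,\Delta)$-class. Let the $x_i$ be independent. Each is $0$ with probability $1/2$, and otherwise equals $(g_1,\dots,g_p)/g_0$ for a fresh standard Gaussian vector $g=(g_0,\dots,g_p)$. In the second case, $1+\ip{x_i}\theta=\ip g{(1,\theta)}/g_0$.

Fix an $\eps$-bracket, a finite set $F$ of parameters whose hypotheses it contains, and $\theta_0\in F$. Let $\eta$ be the probability that $\theta\mapsto\ip g{(1,\theta)}$ splits $F$. Almost surely no factor vanishes on $F$. Let $\xi_i\in\mathbb F_2^F$ mark the parameters at which the $i$-th factor differs in sign from its value at $\theta_0$. The $\xi_i$ are independent and identically distributed, with $\Pr(\xi_i\ne0)=\eta/2$. The bracket property gives $\Pr(\sum_i\xi_i=0)\ge1-\eps$.

For uniform $\chi\in\mathbb F_2^F$, let $y_\chi=2\Pr_{\xi_1}(\ip\chi{\xi_1}=1)$. Then $0\le y_\chi\le\eta$ and $\E y_\chi=\eta/2$. By Fourier inversion and the convexity of $y\mapsto(1-y)^m$ on $[0,1]$,
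\[
1-\eps\le\Pr\Bigl(\sum_i\xi_i=0\Bigr)=\E_\chi(1-y_\chi)^m\le\frac{1+(1-\eta)^m}{2}.
\]
Hence $e^{-\eta m}\ge1-2\eps$, and so $\eta\le3\eps/m$.

Map $\R^p$ onto an open hemisphere by $\theta\mapsto(1,\theta)/\|(1,\theta)\|$. By Lemma~\ref{lem:small}, the parameters of one bracket occupy outer measure at most $\omega_p(30\eps/(m\sqrt p))^p$. The hemisphere has measure at least $\omega_p$, and the theorem follows.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:half} (Halfspaces)}

\begin{proof}
After scaling, a halfspace $\{x:\ip wx+b\ge0\}$ has $b\in\{-1,0,1\}$. So $\cH$ is contained in a union of three $(d,1,1)$-classes, and Theorem~\ref{thm:main} gives the upper bound. For $m=1$ and $\theta\neq0$, the hypotheses in the proof of Theorem~\ref{thm:lower} are halfspaces. Omitting one parameter does not affect the volume argument, so the lower bound follows.

For containers, let $A$ be the set of unit normals of those halfspaces through the origin for which a given set $C$ is an $\eps$-container. Fix a finite $F\subseteq A$ and $w_0\in F$. If $\ip g{w_0}<0$ and $\ip gw>0$ for some $w\in F$, then $g$ lies in $C$ but outside the halfspace of $w_0$. This has probability at most $\eps$. By symmetry, $F$ is split with probability at most $2\eps$. Apply Lemma~\ref{lem:small} with $p=d-1$.
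\end{proof}

\subsection{Proof of Theorem~\ref{thm:relu} (ReLU Networks)}

Each unit has a bias and reads from the input and from earlier layers. So there are at most $W$ units, and $L\le W$. The label is determined by the sign of the pre-activation of the output unit in layer $L$. We refine the parameter space layer by layer, as in the VC bound of \cite{BHLM19}.

\begin{proof}
Fix $\cD$, and let $M=(6600\,W^4/\eps)^W$. For $i=0,\dots,L$, we construct a partition of $\R^W$ into at most $M^i$ cells. Each cell $A$ comes with a measurable set $X_A$ of mass at most $i\eps/L$. For $x\notin X_A$, all pre-activations in layers $1,\dots,i$ have constant sign as $\theta$ ranges over $A$. For $i=0$, take $A=\R^W$ and $X_A=\emptyset$.

Given a nonempty cell $A$ at stage $i<L$, choose $\theta_A\in A$. For each input $x$, replace every ReLU in the first $i$ layers by the identity if its pre-activation at $(\theta_A,x)$ is positive, and by zero otherwise. The pre-activation of unit $j$ in layer $i+1$ becomes a polynomial $f_{x,j}(\theta)$ of degree at most $L$, with coefficients measurable in $x$. It equals the true pre-activation whenever $x\notin X_A$ and $\theta\in A$.

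Apply Theorem~\ref{thm:cut}, with accuracy $\eps/(LW)$, to the law of $f_{x,j}$ for $x\sim\cD$ and a uniform unit $j$ of this layer. It gives at most $(6600\,W^2L^2/\eps)^W\le M$ cells $A'$. Replace $A$ by the sets $A\cap A'$, with exceptional sets
\[
X_A\cup\{x:f_{x,j}\in E_{A'}\text{ for some }j\}.
\]
The added mass is at most $\eps/L$, which completes the induction. At stage $L$, each cell gives an $\eps$-bracket as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:comm} (Two-Party Learning)}

We run the halfspace protocol of \cite{BKMS19} with our brackets in place of their containers. We include the argument to show that it needs no other geometry.

\begin{proof}
Identify hypotheses with their supports. For each nonempty subset $R$ of the domain, the players fix in advance a smallest family of $1/4$-brackets for the uniform distribution on $R$. Naming one costs $\beta=O(1+\log\Nb(\cH,1/4))$ bits. By Theorems~\ref{thm:main} and~\ref{thm:relu}, it suffices to use $O(\beta\log n)$ bits.

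\paragraph{Separating Two Sets.}
Suppose that one player holds $P\subseteq h^\star$ and the other holds $Q$ disjoint from $h^\star$. Let $R$ be the set of unlabeled points, initially the whole domain. If some $h\in\cH$ has $P\subseteq h$ and $|h\cap R|\le|R|/2$, the first player names its bracket, and both label $R\setminus h^+$ with $0$. Otherwise $|h^\star\cap R|>|R|/2$. The second player can then find $h\in\cH$ disjoint from $Q$ with $|h\cap R|>|R|/2$. He names its bracket, and both label $R\cap h^-$ with $1$.

Each round labels at least a quarter of $R$. After $O(\log n)$ rounds, the players share a function that is $1$ on $P$ and $0$ on $Q$.

\paragraph{General Samples.}
Let $c_1$ separate Alice's positives from Bob's negatives, and let $c_2$ separate Bob's positives from Alice's negatives. Each player also transmits a member of $\cH$ consistent with their own sample. This takes $O(\log n)$ brackets, since each bracket reveals three quarters of the remaining labels.

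Where $c_1=c_2$, output the common value, which conflicts with neither sample. Where $(c_1,c_2)=(1,0)$, Bob has no examples, so use Alice's hypothesis. Where $(c_1,c_2)=(0,1)$, use Bob's.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:markov} (Uniform Convergence for Markov Data)}

\begin{proof}
Take $M\le(13200\,ps\Delta/\eps)^p$ brackets of width $\eps/2$ under $\cD$. Apply Fact~\ref{fact:hoef} with $\tau=\eps/2$ to $h^+$ and $1-h^-$ for each bracket. The total failure probability is at most $2Me^{-\gamma m\eps^2/4}\le\delta$. If none of these failures occurs, each $h\in\cH$ satisfies
\[
\frac1m\sum_th(x_t)\le\frac1m\sum_th^+(x_t)\le\E h^++\frac\eps2\le\E h+\eps .
\]
The lower bound follows in the same way from $h^-$.
\end{proof}

\begin{remark}[The VC Dimension Does Not Suffice]\label{rem:paths}
Fix $m$. Take a non-bipartite Ramanujan graph with degree at least $\max\{2m,16\}$, girth greater than $2m$, and at least $4m$ vertices \cite{LPS88}. Its random walk has spectral gap $1/2$. Let $\cH$ consist of the vertex sets of paths with at most $m$ vertices. Among three points on such a path, any member of $\cH$ that contains the outer two also contains the middle one. So the VC dimension is at most two. With probability at least $1/2$, a walk through $m$ vertices never backtracks, and hence is itself a member of $\cH$. That member has empirical mass $1$ and stationary mass at most $1/4$.
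\end{remark}

\end{document}
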